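# Variational Inference of overparameterized Bayesian Neural Networks: a bounded number of neurons at every width and sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer Bayesian Neural Network (BNN) is trained by mean-field Variational Inference (VI) at the critical temperature, the evidence lower bound (ELBO) converges to a functional of a mixing measure over Gaussian neurons. We prove that this continuum of neurons is not used. For almost every regression function there is a finite $K$ such that, with high probability, every stationary point of the ELBO has at most $K$ distinct variational factors. The constant depends neither on the width $N$ nor on the number $p$ of observations, and the bound persists when both are infinite. The result covers ReLU and sigmoidal networks, regression and binary classification, and it needs no label noise. We deduce that the predictive mean has finitely many degrees of freedom: it lies within $O(1/p+1/N)$ of a fixed finite-dimensional space. The variational uncertainty is not confined to that space, which rules out a Bernstein–von Mises theorem. The main tool is a transversality theorem that holds simultaneously against an infinite-dimensional family of analytic perturbations.

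## 1 Introduction

Most BNN are fitted by VI with one independent Gaussian per weight (Blundell et al., 2015). In wide networks this approximation can revert to the prior (Coker et al., 2022). Huix et al. (2022) showed how to prevent this for two-layer networks in the mean-field scaling of Chizat and Bach (2018) and Mei et al. (2018). If the Kullback–Leibler (KL) term is multiplied by $\tau p/N$, the normalized ELBO converges to

$$
\mathrm R_\tau(\nu)=-\mathbb E\,\ell\Big(y,\int\phi(\theta,x)\,\mathrm d\nu(\theta)\Big)-\tau\int \mathrm{KL}(q_\theta|P_0)\,\mathrm d\nu(\theta). \tag{1}
$$

Here $q_\theta$ is the Gaussian law of one neuron, $\phi(\theta,x)$ is its mean output, and $\nu$ is a probability measure on variational parameters. Descours et al. (2023, 2024) proved a law of large numbers and a central limit theorem for training in this regime.

These results identify the objective but do not describe the variational posterior that it selects. Formula (1) allows an arbitrary mixture of Gaussians, and one would expect more neurons and more data to produce an ever richer mixture. Experiments show instead that variational networks leave much of their width unused (Trippe and Turner, 2018). An exact form of this phenomenon is known for linear networks, whose global optimum has at most one active neuron (Zhang and Randrianarisoa, 2026).

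For nonlinear models, the sparsity results we know of mostly use the finiteness of the sample.

- Carathéodory's theorem gives an optimal measure with at most $p+1$ atoms (Lindsay, 1983; Bach, 2017).
- De Dios and Bruna (2020) bound the support of every minimizer of a regularized ReLU network by $p^{O(d)}$. A width-independent bound for stationary points of weight-decay training on a finite training set appears in arXiv:2612.09583.
- The nonparametric maximum likelihood estimator of a Gaussian mixture has $O(\log p)$ atoms in one dimension (Polyanskiy and Wu, 2020). This self-regularization was recently extended to all dimensions (Han et al., 2026).

Such bounds say nothing about a population objective like (1). With a one-dimensional parameter, discreteness follows from the fact that analytic functions have isolated zeros (Smith, 1971). That argument fails in higher dimensions, where finite support is commonly an assumption (Chizat, 2022).

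Our first contribution is a bound on the number of distinct neurons that is independent of both $N$ and $p$. It holds for almost every regression function and at every stationary point, so it also applies when training misses the global optimum. The neurons coincide exactly, already at finite width. An example shows that "almost every" cannot be replaced by "every". Our second contribution concerns uncertainty quantification, about which Huix et al. (2022) recommend caution. We prove that the sampling error of the predictive mean is asymptotically finite-dimensional, while the uncertainty reported by the variational posterior is not.

The difficulty is the following. The neurons are critical points of an analytic potential, and analytic functions with non-isolated critical points form a set of infinite codimension (Tougeron, 1968). However, the potential depends on the fitted network, which ranges over an infinite-dimensional family and could steer the potential into that set. Counting dimensions therefore gives no conclusion. We compare the two infinite dimensions quantitatively, in the spirit of Yomdin and Comte (2004). A curve of critical points imposes $k$ conditions whose degree is polynomial in $k$. At a resolution polynomial in $1/k$, they hold with probability exponentially small in $k$. At that resolution the network has only $\exp(C\log^{d+1}k)$ distinguishable outputs.

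Section 2 fixes the model. Section 3 states and proves the main theorem, using two propositions proved in the appendix. Section 4 gives the consequences and the example.

**Notations.** We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$, $\mathbb D$ for the open unit disc of $\mathbb C$, and $D(s,\rho)$ for the disc with centre $s$ and radius $\rho$. The empirical average over the sample is $\mathrm P_p$, and the corresponding expectation is $\mathrm P$. The letters $c,C$ denote positive constants that may change from line to line. A Borel subset $\mathcal G$ of a Banach space is *prevalent* if there is a compactly supported random vector $\xi$ such that $\mathbb P(y_0+\xi\in\mathcal G)=1$ for every $y_0$. This is the usual meaning of "almost every" in infinite dimension. Prevalent sets are dense and stable under countable intersections (Hunt et al., 1992).

## 2 Variational inference for two-layer BNN

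Let $(x_i,y_i)_{i\le p}$ be i.i.d. in $\mathbb R^d\times\mathbb R$. Let $\pi$ be the law of $x_1$, let $\mathsf X$ be its support, and let $y_\star(x)=\mathbb E[y_1|x_1=x]$ be the regression function. The network is

$$
f_{\boldsymbol w}(x)=\frac1N\sum_{j=1}^N s(w_j,x),\qquad s(w,x)=a\,h(\langle b,x\rangle),\qquad w=(a,b)\in\mathbb R\times\mathbb R^d .
$$

The loss is $\ell(y,u)=A(u)-yu$. Either $A(u)=u^2/2$, which is the square loss up to a term independent of $u$, or $A(u)=\log(1+\mathrm e^u)$ with labels in $\{0,1\}$, which is the cross-entropy. In both cases $0<A''\le1$.

The prior $P_0$ of a neuron is standard Gaussian. Its variational factor $q_\theta$ makes $a\sim\mathcal N(\mu_a,\sigma_a^2)$ and the $b_i\sim\mathcal N(\mu_i,\sigma_i^2)$ independent. The parameter $\theta=(\mu_a,\sigma_a,\mu,\sigma)$ ranges over $\Xi_\infty=\mathbb R\times(0,\infty)\times\mathbb R^d\times(0,\infty)^d$, and

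$$
\kappa(\theta)=\mathrm{KL}(q_\theta|P_0)=\sum_{i\in\{a,1,\dots,d\}}\Big(\frac{\mu_i^2+\sigma_i^2-1}{2}-\log\sigma_i\Big).
$$

For $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ and independent $w_j\sim q_{\theta_j}$, the tempered ELBO is

$$
\mathrm{ELBO}^N_\tau(\boldsymbol\theta)=-\sum_{i=1}^p\mathbb E_{\boldsymbol w}\,\ell(y_i,f_{\boldsymbol w}(x_i))-\frac{\tau p}{N}\sum_{j=1}^N\kappa(\theta_j).
$$

The untempered ELBO is the case $\tau=N/p$.

Let $\mathsf n(u;\alpha,v)=(2\pi v)^{-1/2}\exp(-(u-\alpha)^2/(2v))$ be the Gaussian density. The mean output of a neuron is

$$
\phi(\theta,x)=\mu_a\,G\Big(\langle\mu,x\rangle,\sum_i\sigma_i^2x_i^2\Big),\qquad G(\alpha,v)=\int_{\mathbb R}h(u)\,\mathsf n(u;\alpha,v)\,\mathrm du. \tag{2}
$$

Set $f_\nu=\int\phi(\theta,\cdot)\,\mathrm d\nu(\theta)$. The predictive mean at width $N$ is $f_\nu$ with $\nu=\nu_N^{\boldsymbol\theta}=N^{-1}\sum_j\delta_{\theta_j}$. For a function $r$ on $\mathsf X$, define the potential

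$$
V_r(\theta)=\int r(x)\,\phi(\theta,x)\,\mathrm d\pi(x)+\kappa(\theta).
$$

The first variation of $-\mathrm R_\tau/\tau$ at $\nu$ is $V_r$ with $r=(A'(f_\nu)-y_\star)/\tau$.

Huix et al. (2022) restrict $\theta$ to a compact set $\Xi$. We take a *box*, that is, a product of non-trivial compact intervals contained in $\Xi_\infty$. A point of a box is *stationary* for a function if the partial derivative vanishes in every coordinate that is not at an endpoint. Local maxima and Karush–Kuhn–Tucker points are stationary. A measure $\nu\in\mathcal P(\Xi)$ with $\int\kappa\,\mathrm d\nu<\infty$ is stationary for $\mathrm R_\tau$ if it is concentrated on stationary points of its first variation. The same definitions apply to $\Xi=\Xi_\infty$, which has no endpoints.

**A1.**

(i) We have $d\ge2$, the set $\mathsf X$ is compact and does not contain $0$, and $\mathbb E\,\mathrm e^{\lambda|y_1|}<\infty$ for some $\lambda>0$.

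(ii) The activation $h$ is the ReLU, the logistic sigmoid or $\tanh$.

(iii) The law $\pi$ dominates a positive multiple of Lebesgue measure on an open ball $B_0$ of $\mathbb R^d$. For the ReLU, $B_0$ may instead be a ball of an affine hyperplane that avoids $0$.

The last option covers ReLU neurons with biases, for which one input coordinate equals $1$.

## 3 Identifying the stationary points of the ELBO

Fix any integer $l\ge0$ and a closed cube $Q\supset\mathsf X$. We regard regression functions as elements of the Banach space $\mathbb B=\mathrm C^l(Q)$.

**Theorem 1.** *Assume A1 and let $\Xi$ be a box. There is a prevalent $G_\delta$ set $\mathcal G\subset\mathbb B$, depending only on $\pi,h,\ell$ and $\Xi$, with the following property. If $y_\star\in\mathcal G$, then for every $\tau_0>0$ there are constants $K,C,c>0$ such that:*

*(i) for every $\tau\ge\tau_0$, every stationary measure of $\mathrm R_\tau$ has at most $K$ atoms and no other mass;*

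*(ii) for every $p$, with probability at least $1-C\mathrm e^{-cp}$, simultaneously for all $N$ and all $\tau\ge\tau_0$, every stationary point $\boldsymbol\theta\in\Xi^N$ of $\mathrm{ELBO}^N_\tau$ satisfies*

$$
\#\{\theta_1,\dots,\theta_N\}\le K .
$$

*If $h$ is the sigmoid or $\tanh$, the theorem also holds for $\Xi=\Xi_\infty$.*

With $\tau_0=1$, part (ii) includes the untempered ELBO of every network with $N\ge p$.

The proof works with complex parameters. The function $G$ is holomorphic on $\{\operatorname{Re}v>0\}$. Fix bounded convex open sets with $\Xi\subset U\Subset U'\subset\mathbb C^{2d+2}$, such that on $\overline{U'}$ all standard deviations are nonzero and have argument in $(-\pi/8,\pi/8)$. For $\theta\in U'$, the formula for $q_\theta$ defines a complex density of total mass one. It is holomorphic in $\theta$, its absolute moments are bounded on $U'$, and $\phi(\theta,x)=\int s(w,x)q_\theta(w)\,\mathrm dw$ for $x\in\mathsf X$.

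A *face* $\mathsf F$ of $\Xi$ is obtained by fixing some coordinates, possibly none, at endpoints. Let $U_{\mathsf F}$ be the slice of $U$ with the same fixed coordinates, and let $\nabla_{\mathsf F}$ be the gradient in the others. We call $r\in\mathbb B$ *regular* if, for every face of positive dimension, each zero of $\nabla_{\mathsf F}V_r$ in $\mathsf F$ is isolated among its zeros in $U_{\mathsf F}$.

If $r$ is not regular, one of these zero sets is an analytic set of positive dimension. Near a smooth point of that set we find a *critical curve* of $r$, meaning a non-constant holomorphic map $\gamma:\mathbb D\to U_{\mathsf F}$ with $\nabla_{\mathsf F}V_r\circ\gamma\equiv0$.

Since $0\notin\mathsf X$, formula (2) extends the functions $\phi(\theta,\cdot)$, $\theta\in U'$, to uniformly bounded holomorphic functions on a complex neighbourhood $\Omega$ of $\mathsf X$. We shrink $\Omega$ so that $|\operatorname{Im}f_\nu|\le1$ for all $\nu\in\mathcal P(\Xi)$. The functions $A'(f_\nu)$ are then also holomorphic and uniformly bounded on $\Omega$. Let $\chi$ be the smooth cutoff of Lemma 8, which equals $1$ on $\mathsf X$, and set

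$$
\mathcal A=\{\chi A'(f_\nu):\nu\in\mathcal P(\Xi)\}.
$$

This set is compact in $\mathbb B$, being a continuous image of $\mathcal P(\Xi)$. The next result is the transversality theorem.

**Theorem 2.** *Assume A1. Then*

$$
\mathcal G=\{y\in\mathbb B:\ (g-y)/\tau\text{ is regular for all }g\in\mathcal A\text{ and all }\tau>0\}
$$

*is a prevalent $G_\delta$ subset of $\mathbb B$.*

We need two facts about critical curves. A *chart* is a holomorphic map $\gamma:B\times\mathbb D\to U_{\mathsf F}$, where $B$ is an open ball of the complexification of $\mathbb B$. The chart *captures* $r\in\mathbb B$ if $r$ lies in the concentric ball $\frac12B$ and $\gamma(r,\cdot)$ is a critical curve of $r$.

**Proposition 3.** *There is a countable family of charts such that every $r\in\mathbb B$ having a critical curve is captured by one of them.*

**Proposition 4.** *Assume A1, and let $\gamma$ be a critical curve of some $r\in\mathbb B$. There is an integer $C_0\ge1$ such that, for every large $k$, one can find $t_1,\dots,t_k\in D(0,1/3)$ with*

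$$
\Big\|\sum_{j=1}^kz_j\,\phi(\gamma(t_j),\cdot)\Big\|_{L^2(\pi)}\ge\exp(-k^{C_0})\,|z|\qquad\text{for all }z\in\mathbb C^k .
$$

These are proved in Appendices B and C.

*Proof of Theorem 2.* Regular functions form an open set by Lemma 9. Since $\mathcal A$ is compact, the condition defining $\mathcal G$ is open when $\tau$ is restricted to $[1/L,L]$. Hence $\mathcal G$ is a $G_\delta$ set.

Let $H_m\subset\mathbb B$ be the spaces of Lemma 8, with dimension $n=n_m\le Cm^d$ and Euclidean norm $|\cdot|_m$. Let $\xi_m$ be independent and uniform on their unit balls. The sum $\sum_mm^{-2}\xi_m$ is compactly supported in $\mathbb B$. Fix $y_0\in\mathbb B$ and put $y=y_0+\sum_mm^{-2}\xi_m$. We show that $y\in\mathcal G$ almost surely.

*Step 1: a critical curve imposes $k$ independent equations.* Fix a chart. The function $V_r(\gamma(r,t))$ is bounded and holomorphic on $B\times\mathbb D$. Write it as $\sum_{i\ge0}W_i(r)t^i$ and let $W=(W_1,\dots,W_m)$. By Parseval's identity, $|W|\le C$ on $B$, uniformly in $m$.

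Suppose that the chart captures $r$. Then $V_r$ is constant along $\gamma(r,\cdot)$, so $W(r)=0$. Since $\nabla_{\mathsf F}V_r$ vanishes on the curve, the chain rule gives

$$
\mathrm DW_i(r)[u]=\int u\,\psi_i\,\mathrm d\pi,\qquad\text{where}\quad\phi(\gamma(r,t),\cdot)=\sum_{i\ge0}\psi_i\,t^i .
$$

The $\psi_i$ are uniformly bounded on $\Omega$.

Take $C_0$ and points $t_0,\dots,t_k$ from Proposition 4, and set $m=k^{C_0+3}$. Let $z\in\mathbb C^{k+1}$ be a unit vector with $\sum_jz_j=0$. Put $\lambda_i(z)=\sum_jz_jt_j^i$ for $1\le i\le m$. Then $|\lambda(z)|\le\sqrt{k+1}$, and

$$
T_z:=\sum_jz_j\,\phi(\gamma(r,t_j),\cdot)=\sum_{i=1}^m\lambda_i(z)\psi_i+O(\sqrt k\,\mathrm e^{-m}).
$$

Lemma 8 provides $u\in H_m+\mathrm iH_m$ with $|u|_m\le C\sqrt{nk}$ and $u=\overline{T_z}+O(\sqrt k\,\mathrm e^{-m})$ on $\mathsf X$. For large $k$,

$$
\Big|\sum_i\lambda_i(z)\,\mathrm DW_i(r)[u]\Big|\ge\|T_z\|_{L^2(\pi)}^2-Ck\mathrm e^{-m}\ge\tfrac12\exp(-2(k+1)^{C_0}).
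$$

In particular, $z\mapsto\lambda(z)$ is injective on the $k$-dimensional space $\{\sum_jz_j=0\}$. Testing the transpose of $\mathrm DW(r)$ on its image shows that the $k$-th singular value of $\mathrm DW(r)$ on $H_m+\mathrm iH_m$ is at least $\exp(-k^{C_0+1})$.

On real arguments, regard $W$ as $2m$ real functions. Their Jacobian $J$ on $H_m$ has norm at most $C$, and its $k$-th singular value is at least $\exp(-k^{C_0+1})/\sqrt2$. The sum of $\det(J_IJ_I^\top)$ over all sets $I$ of $k$ rows is the $k$-th elementary symmetric function of the squared singular values of $J$. There are at most $(2m)^k$ such sets, so for one of them the least singular value of $J_I$ is at least $\exp(-2k^{C_0+2})$. We have shown that, for all large $k$,

$$
r\in\tfrac12B,\qquad W(r)=0,\qquad s_{\min}\big(\mathrm DW_I(r)|_{H_m}\big)\ge\mathrm e^{-m/8}\ \text{ for some }I\text{ with }|I|=k. \tag{3}
$$

*Step 2: reduction to a finite union.* Fix a chart and integers $C_0,L\ge1$, and keep $m=k^{C_0+3}$. Let $\mathcal E_k$ be the event that $r=\beta(g-y)$ satisfies (3) for some $g\in\mathcal A$ and $\beta\in[1/L,L]$. If $y\notin\mathcal G$, then Proposition 3 and Step 1 show that, for one of countably many choices of chart, $C_0$ and $L$, the event $\mathcal E_k$ occurs for all large $k$. It is therefore enough to prove that the outer probability of $\mathcal E_k$ tends to $0$.

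Set

$$
\varepsilon=\frac1{16m^2(n+1)},\qquad\delta=\frac{\varepsilon}{4m^2\sqrt n}.
$$

By Lemma 8, the set $\mathcal A\times[1/L,L]$ has a $\delta$-net with at most $\exp(C\log^{d+1}m)$ points. Condition on all $\xi_{m'}$ with $m'\ne m$, and write $y=y'+m^{-2}\xi_m$. The constants below are uniform in the conditioning, because $\|y'\|_{\mathbb B}\le\|y_0\|_{\mathbb B}+2$.

Fix a net point $(g_0,\beta_0)$ and a set $I$. Let $\mathsf S$ be the set of values of $\xi_m$ for which (3) holds with this $I$ and with some $(g,\beta)$ satisfying $\|g-g_0\|_{\mathbb B}\le\delta$ and $|\beta-\beta_0|\le\delta$. We may assume that $\mathsf S$ is not empty.

*Step 3: $\mathsf S$ is close to an algebraic set.* For $(\xi,b)\in H_m\times\mathbb R$, define

$$
\Psi(\xi,b)=W\big((\beta_0+m^{-2}b)(g_0-y'-m^{-2}\xi)\big).
$$

For large $k$, the argument of $W$ stays in $\frac34B$ when $(\xi,b)$ ranges over the complex ball of radius $100$. Let $\widetilde\Psi:H_m\times\mathbb R\to\mathbb R^k$ consist of the real components indexed by $I$ of the Taylor polynomial of degree $m$ of $\Psi$ at $0$. Cauchy's estimates on complex lines do not depend on the dimension. On the real ball of radius $3$ they give

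$$
|\widetilde\Psi-\Psi_I|+\|\mathrm D\widetilde\Psi-\mathrm D\Psi_I\|\le C\mathrm e^{-m},\qquad\|\mathrm D^2\widetilde\Psi\|\le C .
$$

By Sard's theorem, $\widetilde\Psi$ has a regular value $v$ with $|v|\le\mathrm e^{-m}$. Let $\mathsf Z=\{\widetilde\Psi=v\}$.

Take $\xi\in\mathsf S$, with associated $g,\beta$ and $r$. By Lemma 8, $g-g_0=u+O(\mathrm e^{-m})$ in $\mathbb B$ for some $u\in H_m$ with $|u|_m\le2\sqrt n\,\delta$. The point $\zeta=(\xi-m^2u,\ m^2(\beta-\beta_0))$ is within $3\varepsilon/4$ of $(\xi,0)$, and at $\zeta$ the argument of $W$ is $r+O(\mathrm e^{-m})$. Both $W$ and $\mathrm DW$ are Lipschitz on $\frac34B$, so (3) gives

$$
|\widetilde\Psi(\zeta)-v|\le C\mathrm e^{-m},\qquad s_{\min}(\mathrm D\widetilde\Psi(\zeta))\ge\mathrm e^{-m/4}.
$$

Let $R$ be a right inverse of $\mathrm D\widetilde\Psi(\zeta)$ with norm at most $\mathrm e^{m/4}$. The map $z\mapsto z+v-\widetilde\Psi(\zeta+Rz)$ is a contraction of the ball of radius $2C\mathrm e^{-m}$ in $\mathbb R^k$. Its fixed point gives a point of $\mathsf Z$ within $2C\mathrm e^{-3m/4}$ of $\zeta$. Thus $\operatorname{dist}((\xi,0),\mathsf Z)\le\varepsilon$.

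*Step 4: the volume bound.* The set $\mathsf S\times[-\varepsilon,\varepsilon]$ lies in the ball of radius $1+\varepsilon$ of $\mathbb R^{n+1}$ and within $2\varepsilon$ of $\mathsf Z$. By Lemma 10, its relative volume in that ball is at most

$$
4(1+2\varepsilon)^{n+1}\sum_{j\ge k}\big(4(n+1)m\varepsilon\big)^j\le C(4m)^{-k}.
$$

The volume of the unit ball of $\mathbb R^{n+1}$ is at most twice that of the unit ball of $\mathbb R^n$. Hence $\mathbb P(\xi_m\in\mathsf S)\le C\varepsilon^{-1}(4m)^{-k}$. Summing over the net and over $I$ gives

$$
\mathbb P(\mathcal E_k)\le\exp(C\log^{d+1}m)\,2^{-k}.
$$

This tends to $0$, because $m$ is a fixed power of $k$. ∎

We now return to finite networks. For the cross-entropy, the neurons are not given as critical points of one common potential, since each neuron sees the network with itself removed. An approximately common potential would show only that the neurons cluster. To obtain exact coincidence, we construct a common vector field by interpolation.

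*Proof of Theorem 1.* Let $y_\star$ belong to the set $\mathcal G$ of Theorem 2. The function $r=0$ is regular, by the explicit form of $\kappa$. Hence

$$
\mathcal K=\{\beta(g-y_\star):g\in\mathcal A,\ 0\le\beta\le1/\tau_0\}
$$

is a compact set of regular functions. Let $\varepsilon_0$ and $K_0\ge1$ be given by Lemma 9. A stationary point of $V_r$ is either a vertex or a zero of $\nabla_{\mathsf F}V_r$, where $\mathsf F$ is the face containing it in its relative interior. There are $3^{2d+2}$ faces, so (i) holds with the bound $3^{2d+2}K_0$.

For (ii), let

$$
\zeta_p=\sup_{\nu\in\mathcal P(\Xi),\,\theta\in U'}\big|(\mathrm P_p-\mathrm P)\big[(A'(f_\nu(x))-y)\,\phi(\theta,x)\big]\big| .
$$

The functions $\phi(\theta,\cdot)$ and $A'(f_\nu)\phi(\theta,\cdot)$ form totally bounded subsets of $\mathrm C(\mathsf X)$. Cramér's bound, applied to a finite net and to $\mathrm P_p|y|$, gives $\mathbb P(\zeta_p>\varepsilon)\le C\mathrm e^{-cp}$ for each fixed $\varepsilon>0$.

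Put $k=K_0+1$. Suppose that a stationary point $\boldsymbol\theta$ has $k$ distinct neurons $\theta_1,\dots,\theta_k$ in the relative interior of one face $\mathsf F$. Freeze the other neurons, and let $\mathcal H(\vartheta_1,\dots,\vartheta_k)$ be $-N\,\mathrm{ELBO}^N_\tau/(\tau p)$ as a function of the first $k$. Written as an integral against the densities $q_{\vartheta_j}$, this function is holomorphic and symmetric on $(U')^k$.

Let $S=N^{-1}\sum_{j>k}s(w_j,x)$ and $T=\sum_{j\le k}s(w_j,x)$. Since $0\le A''\le1$,

$$
\big|N[\ell(y,S+T/N)-\ell(y,S)]-(A'(S)-y)\,T\big|\le T^2/(2N).
$$

Independence of the neurons gives $\mathbb E\,A'(S)=A'(f_\nu(x))+O(N^{-1/2})$ with $\nu=\nu_N^{\boldsymbol\theta}$. Let $r=(\chi A'(f_\nu)-y_\star)/\tau\in\mathcal K$. Integrating the last display, we obtain uniformly on $(U')^k$

$$
\mathcal H(\vartheta_1,\dots,\vartheta_k)=\text{const}+\sum_{j\le k}V_r(\vartheta_j)+O(N^{-1/2}+\zeta_p).
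$$

By Cauchy's estimates, the function

$$
\Gamma(\vartheta_1;\vartheta_2,\dots,\vartheta_k)=\nabla_{\mathsf F,\vartheta_1}\mathcal H-\nabla_{\mathsf F}V_r(\vartheta_1)
$$

is $O(N^{-1/2}+\zeta_p)$ on $U_{\mathsf F}^k$. It is symmetric in its last $k-1$ arguments.

For a finitely supported signed measure $\lambda$ on $U_{\mathsf F}$, define

$$
\lambda^{[k-1]}=\frac1{(k-1)!}\sum_{\Pi}\ \bigotimes_{J\in\Pi}(-1)^{|J|-1}(|J|-1)!\ \lambda_J .
$$

Here $\Pi$ ranges over the partitions of $\{2,\dots,k\}$, and $\lambda_J$ is the image of $\lambda$ on the diagonal of $U_{\mathsf F}^J$. If $\lambda$ is a sum of $k-1$ unit masses, Möbius inversion on partitions shows that $\lambda^{[k-1]}$ is the uniform law on their orderings. Set

$$
\lambda_\vartheta=\sum_{i\le k}\delta_{\theta_i}-\delta_\vartheta,\qquad\Delta(\vartheta)=\int\Gamma(\vartheta;\cdot)\,\mathrm d\lambda_\vartheta^{[k-1]}.
$$

The function $\Delta$ is a fixed finite linear combination of values of $\Gamma$ in which every argument is $\vartheta$ or one of the $\theta_i$. It is therefore holomorphic on $U_{\mathsf F}$ and of size $O(N^{-1/2}+\zeta_p)$.

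By construction, $\Delta(\theta_j)=\Gamma(\theta_j;(\theta_i)_{i\le k,\,i\ne j})$. Stationarity and the symmetry of $\mathcal H$ then show that $\nabla_{\mathsf F}V_r+\Delta$ vanishes at all of $\theta_1,\dots,\theta_k$. If $N\ge N_0$ and $\zeta_p\le\varepsilon$, for suitable constants $N_0$ and $\varepsilon$, then $\sup|\Delta|\le\varepsilon_0$, which contradicts Lemma 9. This proves (ii) with $K=\max(N_0,3^{2d+2}K_0)$.

Finally, let $h$ be the sigmoid or $\tanh$, and let $\Xi=\Xi_\infty$. Intersect the sets $\mathcal G$ over a sequence of boxes that exhausts $\Xi_\infty$. By Lemma 11, all stationary points and measures lie in one of these boxes on the event $\mathrm P_py^2\le p$-independent constant. To keep the exponential probability bound, Lemma 11 is stated under the weaker condition that $\mathrm P_p|y|\le\mathbb E|y_1|+1$, which fails with probability at most $C\mathrm e^{-cp}$. The result for that box completes the proof. ∎

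For a given box and a given $\tau_0$, the proof uses only that all elements of $\mathcal K$ are regular. This is an open condition on $y_\star$. The conclusion thus holds on an open dense set of regression functions, and in particular for a dense set of polynomials.

## 4 Consequences for training and uncertainty quantification

**Training.** Because Theorem 1 covers all stationary points, it describes the outcome of gradient training without any global convergence result.

**Corollary 5.** *Let $h$ be the sigmoid or $\tanh$, let $\Xi=\Xi_\infty$, and let $y_\star$, $\tau\ge\tau_0$ and $K$ be as in Theorem 1.*

*(i) On the event in Theorem 1(ii), for every width and every initialization, the gradient ascent flow of $\mathrm{ELBO}^N_\tau$ converges to a point with at most $K$ distinct neurons.*

*(ii) Let $\nu_t$ be the Wasserstein gradient flow of $-\mathrm R_\tau/\tau$ started at a compactly supported measure. Every weak limit point of $\nu_t$ as $t\to\infty$ is supported on at most $K$ points.*

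*Proof.* The function $-\mathrm{ELBO}^N_\tau$ is real analytic and has compact sublevel sets in $\Xi_\infty^N$. A gradient trajectory of an analytic function that stays in a compact set converges to a stationary point (Łojasiewicz, 1984). This gives (i).

In (ii), $\nu_t$ is transported by $-\nabla V_{r_t}$, where $r_t=(A'(f_{\nu_t})-y_\star)/\tau$. Since $\mathrm R_\tau(\nu_t)$ increases, $\int\kappa\,\mathrm d\nu_t$ stays bounded, and hence so does $r_t$. By (5) in Appendix A, the flow stays in a box. The dissipation $\int|\nabla V_{r_t}|^2\,\mathrm d\nu_t$ is integrable and Lipschitz in $t$, so it tends to $0$. It is also a weakly continuous function of $\nu_t$. Every limit point is therefore stationary. ∎

**Uncertainty.** Fix a box $\Xi$ and $\tau>0$. By compactness, $\mathrm R_\tau$ has a maximizer $\nu_\tau$. By strict convexity of $A$, all maximizers have the same predictive mean $f_\tau$ on $\mathsf X$. Let $\hat{\boldsymbol\theta}$ maximize $\mathrm{ELBO}^N_\tau$ over $\Xi^N$, and let $\hat f$ be its predictive mean. Norms and distances below are those of $\mathrm C(\mathsf X)$.

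**Theorem 6.** *Assume A1 and $y_\star\in\mathcal G$. There is a finite-dimensional space $\mathsf E\subset\mathrm C(\mathsf X)$ containing $f_\tau$ such that, as $p\to\infty$ and uniformly in $N$,*

$$
\|\hat f-f_\tau\|=O_{\mathbb P}(p^{-1/2}+N^{-1/2}),\qquad\operatorname{dist}(\hat f,\mathsf E)=O_{\mathbb P}(p^{-1}+N^{-1}).
$$

*Moreover, there is a finite linear combination $\Lambda$ of point evaluations such that $\Lambda(\hat f)-\Lambda(f_\tau)=O_{\mathbb P}(p^{-1}+N^{-1})$, while the standard deviation of $\Lambda(f_{\boldsymbol w})$ under the variational posterior is at least $cN^{-1/2}$.*

A Bernstein–von Mises theorem would equate the posterior spread with the sampling error around the limit $f_\tau$. For the functional $\Lambda$, the ratio of the first to the second diverges whenever $N,p\to\infty$ with $N=o(p^2)$. For the untempered ELBO with $N=\tau p$, it diverges at least as fast as $\sqrt p$.

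*Proof.* We expand around the support, as is done in super-resolution (Candès and Fernandez-Granda, 2013). Let $V=V_r$ with $r=(A'(f_\tau)-y_\star)/\tau$, and let $\mathsf M=\operatorname{argmin}_\Xi V$. First-order optimality gives $\nu_\tau(\mathsf M)=1$. The set $\mathsf M$ is finite because $y_\star\in\mathcal G$. Łojasiewicz's inequality (Bierstone and Milman, 1988) provides an integer $m$ such that $V-\min V\ge c\operatorname{dist}(\cdot,\mathsf M)^m$ on $\Xi$. Define

$$
\mathsf E=\operatorname{span}\{\partial_\theta^\alpha\phi(\theta,\cdot):\theta\in\mathsf M,\ |\alpha|<m\},\qquad\rho=\int\operatorname{dist}(\theta,\mathsf M)^m\,\mathrm d\nu(\theta).
$$

Expanding $\phi(\theta,\cdot)$ at a nearest point of $\mathsf M$ gives $f_\nu-f_\tau=e+u$, with $e\in\mathsf E$ and $\|u\|\le C\rho$.

Let $J_p(\nu)=\mathrm P_p\,\ell(y,f_\nu(x))+\tau\int\kappa\,\mathrm d\nu$ and $Z_p(\theta)=(\mathrm P_p-\mathrm P)[(A'(f_\tau(x))-y)\phi(\theta,x)]$. Since $A''$ is bounded below on bounded sets,

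$$
J_p(\nu)-J_p(\nu_\tau)\ge c\,\mathrm P_p(e+u)^2+\tau\int(V-\min V)\,\mathrm d\nu+\int Z_p\,\mathrm d(\nu-\nu_\tau).
$$

The function $Z_p$ is holomorphic on $U$, and $\mathbb E\int_U|Z_p|^2\le C/p$. Its derivatives of order at most $m$ are therefore $O_{\mathbb P}(p^{-1/2})$, uniformly on $\Xi$. The same Taylor expansion shows that the last integral equals $(\mathrm P_p-\mathrm P)[(A'(f_\tau)-y)e]+O_{\mathbb P}(p^{-1/2})\rho$.

With probability tending to one, $\mathrm P_pe^2\ge c\|e\|^2$ for all $e\in\mathsf E$, because $\mathsf E$ is finite-dimensional and $\mathsf X$ is the support of $\pi$. Use $(e+u)^2\ge e^2/2-u^2$ and $\rho^2\le C\rho$, and decrease the first constant $c$ so that the $u^2$ term is absorbed. Uniformly in $\nu$, we get

$$
J_p(\nu)-J_p(\nu_\tau)\ge c(\|e\|^2+\rho)-O_{\mathbb P}(p^{-1/2})(\|e\|+\rho). \tag{4}
$$

Now take $\nu=\nu_N^{\hat{\boldsymbol\theta}}$. Jensen's inequality gives $J_p(\nu)\le-\mathrm{ELBO}^N_\tau(\hat{\boldsymbol\theta})/p$. As in Huix et al. (2022), compare $\hat{\boldsymbol\theta}$ with parameters drawn i.i.d. from $\nu_\tau$. The resulting network has mean $f_\tau$ and variance $O(1/N)$, so $J_p(\nu)\le J_p(\nu_\tau)+C/N$. Together with (4), this gives $\|e\|^2+\rho=O_{\mathbb P}(p^{-1}+N^{-1})$, which proves both estimates.

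The functions $h(\langle b,\cdot\rangle)$ span an infinite-dimensional space on $B_0$, so one of them, with $b=b_0$, is not in $\mathsf E$. Some finite combination $\Lambda$ of point evaluations vanishes on $\mathsf E$ and equals $1$ on that function. The bound on $\Lambda(\hat f)-\Lambda(f_\tau)$ follows from the distance estimate. The function $H(b)=\Lambda(h(\langle b,\cdot\rangle))$ is continuous and $H(b_0)=1$. Hence

$$
\operatorname{Var}\Lambda(f_{\boldsymbol w})\ge N^{-1}\min_{\theta\in\Xi}\sigma_a^2\,\mathbb E_{q_\theta}H(b)^2\ge c/N .\qquad∎
$$

**Exceptional regression functions.** Symmetry can produce a continuum of neurons, so the restriction to $\mathcal G$ is necessary.

**Proposition 7.** *Let $h$ be the ReLU, let $\ell$ be the square loss, and let $\pi$ be uniform on $\{1\le|x|\le2\}$. There is a box such that, for every $\tau>0$ and for a suitable multiple $y_\star$ of $|x|$, the functional $\mathrm R_\tau$ has a stationary measure without atoms.*

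*Proof.* Take a box whose intervals for the standard deviations end at $1$, and work on the face where they all equal $1$. Let $\Upsilon(\varrho)=\mathbb E\,G(\varrho u_1,1)$, with $u$ uniform on the unit sphere. Then $\Upsilon(1)>0$, and $\Upsilon'(1)>0$ because $G(\cdot,1)$ is strictly convex. Choose $\beta>0$ with $\beta^2\Upsilon(1)\Upsilon'(1)=1$, and put $r(x)=-\beta|x|/\int|x|^2\,\mathrm d\pi$. On this face,

$$
V_r=-\beta\mu_a\Upsilon(|\mu|)+(\mu_a^2+|\mu|^2)/2 .
$$

Every point of the sphere $\{\mu_a=\beta\Upsilon(1),\ |\mu|=1\}$ is stationary. Take the box large enough to contain this sphere, and let $\nu$ be uniform on it. Then $y_\star=f_\nu-\tau r$ is a multiple of $|x|$, and $\nu$ is stationary for this $y_\star$. ∎

## 5 Conclusion

For almost every regression function, a two-layer BNN trained by mean-field VI at the critical temperature consists of copies of a bounded number of Gaussian neurons. Adding width or data does not increase the bound, and the mixture that appears in the limit is finite. The optimal predictive mean has finitely many degrees of freedom, and the variational uncertainty does not match its sampling error.

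The constant $K$ comes from a compactness argument. We obtain no estimate of its dependence on $d$, $\tau_0$ or $y_\star$, and so no estimate of the width beyond which neurons must coincide. For the ReLU we need a compact parameter set, and for sigmoidal activations we do not treat biases. Deeper networks remain open.

## A Technical results

**Lemma 8.** *There are a smooth function $\chi$, compactly supported in $\Omega\cap\mathbb R^d$ and equal to $1$ on $\mathsf X$, and subspaces $H_m\subset\mathbb B$ of dimension $n_m\le Cm^d$, with the following properties.*

*(i) For every bounded holomorphic $g$ on $\Omega$, the function $\chi g$ is within $C\mathrm e^{-m}\sup_\Omega|g|$ of $H_m+\mathrm iH_m$ in $\mathrm C^l$ norm.*

*(ii) The space $H_m$ has a Euclidean norm with $\|u\|_{\mathbb B}\le|u|_m\le\sqrt{n_m}\,\|u\|_{\mathbb B}$.*

*(iii) For $\delta<1/2$, the set $\mathcal A$ has a $\delta$-net of size at most $\exp(C\log^{d+1}(1/\delta))$.*

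*Proof.* Cover $\mathsf X$ by finitely many open balls of $\mathbb R^d$, so small that the concentric complex balls with ten times the radius lie in $\Omega$. Take smooth functions $\chi_i$ supported in these balls, with $\chi=\sum_i\chi_i$ equal to $1$ on $\mathsf X$. Let $H_m$ consist of the sums $\sum_i\chi_iP_i$, where the $P_i$ are real polynomials of degree at most $m$. Taylor expansion at the centres and Cauchy's estimates give (i). John's ellipsoid theorem gives (ii). For (iii), apply (i) with $m=\lceil\log(C/\delta)\rceil$ and cover a bounded ball of $H_m$ by $(C/\delta)^{n_m}$ balls of radius $\delta/4$. ∎

**Lemma 9.** *Let $\mathcal K\subset\mathbb B$ be a compact set of regular functions. There are $\varepsilon_0>0$ and $K_0$ with the following property. Let $r\in\mathcal K$, let $\mathsf F$ be a face of positive dimension, and let $\Delta:U_{\mathsf F}\to\mathbb C^{\dim\mathsf F}$ be holomorphic with $\sup|\Delta|\le\varepsilon_0$. Then $\nabla_{\mathsf F}V_r+\Delta$ has at most $K_0$ zeros in $\mathsf F$, and they are isolated in $U_{\mathsf F}$.*

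*Proof.* First fix $r$ and $\mathsf F$. The zeros of $\nabla_{\mathsf F}V_r$ in $\mathsf F$ are finite in number. Surround them by small complex balls whose boundaries contain no zero. Then $|\nabla_{\mathsf F}V_r|$ is bounded below on these boundaries and on the rest of $\mathsf F$.

Rouché's theorem in several variables states that a perturbation smaller in norm than the map on the boundary of a ball leaves finitely many zeros in the ball, with the same total multiplicity (Aizenberg and Yuzhakov, 1983). This proves the claim for one $r$. The map $r\mapsto\nabla_{\mathsf F}V_r$ is continuous for the supremum norm on $U_{\mathsf F}$, so compactness of $\mathcal K$ gives uniform constants. ∎

**Lemma 10** (Lotz, 2015, Theorem 1.1). *Let $\mathsf Z\subset\mathbb R^n$ be the zero set of $k$ polynomials of degree at most $m$ whose gradients are linearly independent on $\mathsf Z$. If $\xi$ is uniform on a ball of radius $\varrho$, then*

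$$
\mathbb P(\operatorname{dist}(\xi,\mathsf Z)\le\varepsilon)\le4\sum_{j=k}^n\binom nj\Big(\frac{2m\varepsilon}{\varrho}\Big)^j\Big(1+\frac\varepsilon\varrho\Big)^{n-j}.
$$

**Lemma 11.** *Let $h$ be the sigmoid or $\tanh$, and let $\tau_0,M>0$. There is a box such that, for all $\tau\ge\tau_0$:*

*(i) every stationary measure of $\mathrm R_\tau$ on $\Xi_\infty$ is supported in the box;*

*(ii) if $\mathrm P_p|y|\le M$, then for every $N$, all neurons of every stationary point of $\mathrm{ELBO}^N_\tau$ on $\Xi_\infty^N$ lie in the box.*

*Proof.* Both $h$ and $h'$ are bounded. Writing each weight as $\mu_i+\sigma_iz_i$ with $z_i$ standard Gaussian, we obtain, for $1\le i\le d$,

$$
\begin{gathered}
|\partial_{\mu_a}V_r-\mu_a|\le C\|r\|_{L^1(\pi)},\qquad\partial_{\sigma_a}V_r=\sigma_a-\sigma_a^{-1},\\
|\partial_{\mu_i}V_r-\mu_i|+|\partial_{\sigma_i}V_r-\sigma_i+\sigma_i^{-1}|\le C|\mu_a|\,\|r\|_{L^1(\pi)}.
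\end{gathered} \tag{5}
$$

For (i), it is thus enough to bound $r=(A'(f_\nu)-y_\star)/\tau$. This is immediate for the cross-entropy. For the square loss, integrating $\mu_a\partial_{\mu_a}V_r=0$ against $\nu$ gives $\int(f_\nu-y_\star)f_\nu\,\mathrm d\pi\le0$. Hence $\|f_\nu-y_\star\|_{L^2(\pi)}\le\|y_\star\|_{L^2(\pi)}$.

For (ii), set $\Theta=\tau^{-1}\mathrm P_p\big[(\mathbb E_{\boldsymbol w}|A'(f_{\boldsymbol w})-y|^2)^{1/2}\big]$. Stationarity and the Cauchy–Schwarz inequality give, for each neuron,

$$
|\mu_a|+|\sigma_a-\sigma_a^{-1}|\le C\Theta,\qquad|\mu_i|+|\sigma_i-\sigma_i^{-1}|\le C\Theta(\mu_a^2+\sigma_a^2)^{1/2}.
$$

It remains to bound $\Theta$. For the cross-entropy, $\Theta\le1/\tau_0$. For the square loss, let $\varrho^2$ be the average of $\mu_a^2+\sigma_a^2$ over the neurons. Since $|h|\le1$, we have $\mathbb E f_{\boldsymbol w}(x)^2\le\varrho^2$ for all $x$. Stationarity under a common rescaling of all output weights gives

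$$
\mathrm P_p\mathbb E_{\boldsymbol w}[(f_{\boldsymbol w}-y)f_{\boldsymbol w}]+\tau(\varrho^2-1)=0 .
$$

Therefore $\tau(\varrho^2-1)\le M\varrho$, so $\varrho\le1+M/\tau_0$ and $\Theta\le(\varrho+M)/\tau_0$. ∎

## B Proof of Proposition 3

The argument uses Jacobian extensions, as in Boardman (1967). Fix a face $\mathsf F$, and in this section write $\theta_1,\dots,\theta_n$ for its free coordinates. Let $\mathcal R$ be the countable ring of formal polynomials, with coefficients in $\mathbb Q[\mathrm i]$, in these coordinates and in the partial derivatives of an unspecified function. For $P\in\mathcal R$, let $P[r]$ be the holomorphic function on $U_{\mathsf F}$ obtained by substituting $V_r$.

Let $\gamma$ be a critical curve of $r$, and let $\mathcal I=\{P\in\mathcal R:P[r]\circ\gamma\equiv0\}$. This set contains all first derivatives of the unspecified function. Let $n-e$ be the maximum over $t$ of the rank of $\{\nabla P[r](\gamma(t)):P\in\mathcal I\}$. The maximum is attained on an open set, hence at some $t_0$ with $\gamma'(t_0)\ne0$. All these gradients annihilate $\gamma'(t_0)$, so $e\ge1$.

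Choose $P_1,\dots,P_{n-e}\in\mathcal I$ and relabel the coordinates so that their Jacobian with respect to $\theta_{e+1},\dots,\theta_n$ is invertible at $\gamma(t_0)$. Near that point, their common zero set $\mathsf N$ is a complex manifold with coordinates $\theta_1,\dots,\theta_e$. For $j\le e$, define

$$
X_jP=\det\frac{\partial(P,P_1,\dots,P_{n-e})}{\partial(\theta_j,\theta_{e+1},\dots,\theta_n)} .
$$

After substitution of $V_r$, the $X_j$ are vector fields that are tangent to $\mathsf N$ and span its tangent spaces. By maximality of the rank, $X_j\mathcal I\subset\mathcal I$. Every element of $\mathcal I$ therefore vanishes to infinite order along $\mathsf N$ at $\gamma(t_0)$, and so vanishes on $\mathsf N$ near that point. In particular, $\nabla_{\mathsf F}V_r=0$ there.

Choose a nearby point $\theta^0\in\mathsf N$ whose first $e$ coordinates are in $\mathbb Q[\mathrm i]$, and set

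$$
R=(\theta_1-\theta^0_1,\dots,\theta_e-\theta^0_e,P_1,\dots,P_{n-e})\in\mathcal R^n .
$$

Then $\theta^0$ is a nonsingular zero of $R[r]$. The local solution of $R[r](\theta)=(t,0,\dots,0)$ is a non-constant curve on which $\nabla_{\mathsf F}V_r$ vanishes.

Now fix $\mathsf F$ and $R$, and consider all pairs $(r,\theta^0)\in\mathbb B\times U_{\mathsf F}$ such that $\theta^0$ is a nonsingular zero of $R[r]$. At each pair, the holomorphic implicit function theorem gives $\eta>0$, a ball $B$ centred at $r$, a neighbourhood $O$ of $\theta^0$, and a chart $\gamma$ such that

$$
R[r'](\gamma(r',t))=(\eta t,0,\dots,0)
$$

and such that $\gamma(r',0)$ is the only zero of $R[r']$ in $O$.

Since $\mathbb B\times U_{\mathsf F}$ is separable, countably many of the sets $\frac12B\times O$ cover all these pairs. Suppose that one of them contains the pair constructed above. Then $\gamma(r,\cdot)$ is a reparametrization of the local solution near $t=0$, and by the identity theorem it is a critical curve on all of $\mathbb D$. There are only countably many choices of $(\mathsf F,R)$. ∎

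## C Proof of Proposition 4

Write $\gamma(t)=(\mu_a,\sigma_a,\mu,\sigma)(t)$ and $V_r=\mu_a\,\mathcal U(\mu,\sigma)+\kappa$. The constants in this section may depend on $\gamma$, but not on $k$ or $z$.

**The hidden parameters must move.** Each coordinate is either fixed by the face or satisfies its stationarity equation along $\gamma$. In both cases $\sigma_a$ is constant. We record four facts.

(a) *The pair $(\mu,\sigma)$ is not constant.* Otherwise $\mu_a$, which is fixed or equal to $-\mathcal U$, would also be constant, and so would $\gamma$.

(b) *We have $\mu_a\not\equiv0$.* Otherwise each free coordinate of $(\mu,\sigma)$ would satisfy $\partial\kappa=0$ and be constant, contradicting (a).

(c) *For the sigmoid and $\tanh$, $\mu\not\equiv0$.* Since $h-h(0)$ is odd, $\mathcal U(0,\sigma)$ does not depend on $\sigma$. If $\mu\equiv0$, each free $\sigma_i$ would satisfy $\partial_{\sigma_i}\kappa=0$, contradicting (a).

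(d) *For the ReLU, $(\mu,\sigma)(t)$ is not of the form $\lambda(t)\,(\mu,\sigma)(0)$ near $t=0$.* Otherwise $\lambda$ is non-constant by (a). By homogeneity $\mathcal U$ is proportional to $\lambda$, and $\mu_a$ is constant or proportional to $\lambda$. Then $V_r\circ\gamma$ equals a polynomial in $\lambda$ minus $d\log\lambda$. This is not constant, whereas $V_r$ is constant on a critical curve.

By (b), we can take all $t_j$ in a small closed disc of $D(0,1/3)$ on which $|\mu_a|\ge c$, and absorb $\mu_a(t_j)$ into $z_j$. Set

$$
\alpha_t(x)=\langle\mu(t),x\rangle,\qquad v_t(x)=\sum_i\sigma_i(t)^2x_i^2,\qquad T(x)=\sum_jz_j\,G(\alpha_{t_j}(x),v_{t_j}(x)),
$$

and normalize so that $\max_j|z_j|=1$. Let $\varepsilon=\sup_{B_0}|T|$. The function $T$ is bounded by $Ck$ and is $Ck$-Lipschitz on $B_0$, so A1(iii) gives $\|T\|_{L^2(\pi)}\ge c(\varepsilon/k)^{1+d/2}$. It remains to choose the $t_j$, independently of $z$, so that

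$$
\varepsilon\ge\exp(-k^C). \tag{6}
$$

**Propagation of smallness.** We restrict $T$ to a segment of $B_0$, parametrized by $s$, and continue it analytically in $s$. We may assume $\varepsilon\le1$. By the two-constants theorem and Cauchy's estimates, $|T|+|T''|\le Ck\varepsilon^c$ on a fixed disc $D(s_0,\rho_0)$ centred on the segment.

Let $f$ be $T$ or $T''$. Suppose that $f$ continues along discs $D(s_i,4\rho_i)$, $0\le i\le n$, on which $|f|\le M$, and that $D(s_{i+1},\rho_{i+1})\subset D(s_i,2\rho_i)$. Iterating Hadamard's three-circle inequality gives

$$
\sup_{D(s_n,\rho_n)}|f|/M\le\Big(\sup_{D(s_0,\rho_0)}|f|/M\Big)^{2^{-n}}.
$$

This yields the following criterion.

**(P)** *If $n\le C\log k$, $M\le\exp(k^C)$ and $|f|\ge\exp(-k^C)$ somewhere in the last disc, then (6) holds, with a larger $C$.*

Each path below approaches a singular point radially to a distance $k^{-O(1)}$, and then turns around it at most once. We take the radii to be a small fixed fraction of the distance to the singular set, so $O(\log k)$ discs suffice.

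### C.1 Case of the ReLU

Take linearly independent $x,x'\in B_0$, and restrict all functions to the line $x+s(x'-x)$. Then $\alpha_t(s)$ is affine and $v_t(s)$ is quadratic. The values of $v_t$ on $\mathbb R$, and its leading coefficient, have positive real part. Deforming $\sigma(t)$ to a real vector shows that $v_t$ has one root $s_+(t)$ in the upper half-plane and one root $s_-(t)$ in the lower half-plane. Let $\omega_\pm(t)$ be the residue of $-\alpha_t^2/(2v_t)$ at $s_\pm(t)$. These four functions are holomorphic in $t$.

We can choose the line so that one of them is not constant. Indeed, suppose that all four are constant. Then, on the line and near $t=0$, we have $v_t=\lambda(t)^2v_0$, where $\lambda(t)^2=v_t(x)/v_0(x)$ and $\lambda(0)=1$. We also have $\alpha_t(s_\pm)=\lambda(t)\alpha_0(s_\pm)$, and hence $\alpha_t=\lambda(t)\alpha_0$. If this held for a fixed $x$ and every admissible $x'$, these identities would hold on the open cone generated by $B_0$. That contradicts (d).

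For the ReLU, $G(\alpha,v)=\alpha\Phi(\alpha/\sqrt v)+\sqrt v\,\Phi'(\alpha/\sqrt v)$, where $\Phi$ is the standard Gaussian distribution function. Differentiating $g_t(s)=G(\alpha_t(s),v_t(s))$ twice in $s$ gives

$$
g_t''=R_t\,v_t^{-5/2}\exp\Big(-\frac{\alpha_t^2}{2v_t}\Big),\qquad
\sqrt{2\pi}\,R_t=\Big(\alpha_t'v_t-\frac{\alpha_tv_t'}2\Big)^2+\Big(\frac{v_tv_t''}2-\frac{v_t'^2}4\Big)v_t .
$$

The first parenthesis is affine in $s$. The second is a nonzero constant, because $v_t$ has simple roots. Since $v_t$ is not a square, $R_t$ is a nonzero polynomial of degree at most $2$. For $t$ in a compact set, the maximum of $|R_t|$ on a segment of length $\rho\le1$ in a fixed bounded region is therefore at least $c\rho^2$.

*Moving roots.* Suppose that $s_+$ is not constant; the case of $s_-$ is symmetric. We isolate one term by its monodromy, an idea related to the single-valuedness theorem of Gonchar (1972). By the open mapping theorem, we can choose $t_j$ with $s_+(t_j)=s_*+j\eta/k$, for fixed $s_*$ and $\eta>0$.

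Let $j$ be such that $|z_j|=1$. Continue $T''=\sum_iz_ig_{t_i}''$ along the real axis, and then vertically up to distance $\eta/(10k)$ from $s_+(t_j)$. Then continue it once around that point, back to the same disc. Along this path $|T''|\le\mathrm e^{Ck}$.

The loop changes the sign of $g''_{t_j}$ and leaves all other terms unchanged. The two determinations of $T''$ on the last disc thus differ by $2z_jg''_{t_j}$, whose supremum there is at least $\mathrm e^{-Ck}$. One of the two determinations satisfies (P).

*Fixed roots.* Suppose that $s_\pm$ are constant and that $\omega_+$ is not; the case of $\omega_-$ is symmetric. Choose $t_j$ with $\omega_+(t_j)=\omega_*+\eta\,\mathrm e^{2\pi\mathrm ij/k}$. Near $s_+$, the $|v_{t_j}|$ are uniformly comparable, and

$$
-\frac{\alpha_{t_j}^2}{2v_{t_j}}=\frac{\omega_+(t_j)}{s-s_+}+O(1).
$$

Let $|z_j|=1$. Take $s=s_++\rho\,\mathrm e^{2\pi\mathrm ij/k}$, with $\rho\in[k^{-3},2k^{-3}]$ chosen so that $|R_{t_j}(s)|\ge ck^{-6}$. For $i\ne j$,

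$$
\operatorname{Re}\frac{\omega_+(t_j)-\omega_+(t_i)}{s-s_+}=\frac\eta\rho\Big(1-\cos\frac{2\pi(i-j)}k\Big)\ge ck .
$$

For large $k$, the modulus of the $j$-th term of $T''(s)$ is therefore more than twice the sum of the moduli of the others. Hence $|T''(s)|\ge\exp(-Ck^3)$. Along the path to $s$ we have $|T''|\le\exp(Ck^3)$, so (P) applies.

### C.2 Case of the sigmoid and tanh

By (a) and (c), for all $x\in B_0$ outside a proper algebraic set, $\alpha_t=\alpha_t(x)$ is not identically zero and $(\alpha_t,v_t)$ is not constant. Fix such an $x$, and shrink the disc containing the $t_j$ so that $|\alpha_t|\ge c$ on it. Write $\alpha_j,v_j$ for the values at $t_j$. On the ray through $x$,

$$
T(s)=\sum_jz_j\,G(s\alpha_j,s^2v_j)=\sum_jz_j\int h(su)\,\mathsf n(u;\alpha_j,v_j)\,\mathrm du,\qquad s>0 .
$$

We have $|T|\le\varepsilon$ on an interval around $s=1$. The first expression is holomorphic on the sector $|\arg s|<\pi/16$. It is bounded there by $Ck$, because $h$ is bounded and $\int|\mathsf n(u;s\alpha,s^2v)|\,\mathrm du$ does not depend on $|s|$.

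The second expression is smooth on $[0,\infty)$. Since $|h^{(n)}|\le C^nn!$ on $\mathbb R$ for $n\ge1$,

$$
\frac{|T^{(n)}(s)|}{n!}\le k(Cn)^{n/2},\qquad T^{(n)}(0)=h^{(n)}(0)M_n,\qquad M_n=\sum_jz_j\int u^n\,\mathsf n(u;\alpha_j,v_j)\,\mathrm du. \tag{7}
$$

The expansion $\tanh u=\sum_{i\ge0}2u/(u^2+\pi^2(i+\frac12)^2)$ shows that $|h^{(n)}(0)|/n!\ge\pi^{-n-1}$ for all odd $n$, for both activations.

*Some odd moment is not too small.* Consider the entire function

$$
S(w)=\sum_{n\text{ odd}}\frac{M_n}{n!}w^n=\sum_jz_j\sinh(\alpha_jw)\,\mathrm e^{v_jw^2/2}.
$$

We choose the $t_j$ so that

$$
\max_{|w|\le2k^3}|S(w)|\ge\exp(-Ck^6). \tag{8}
$$

If $v_t$ is not constant, take $v_j=v_*+\eta\,\mathrm e^{2\pi\mathrm ij/k}$. Let $|z_j|=1$. Take $w=\varrho\,\mathrm e^{-\pi\mathrm ij/k}$, with $\varrho\in[k^3,k^3+1]$ chosen so that $|\sinh(\alpha_jw)|\ge c$. For $i\ne j$ we have $\operatorname{Re}((v_j-v_i)w^2)\ge ck^4$ and $|\sinh(\alpha_iw)|\le\mathrm e^{Ck^3}$. The $j$-th term dominates, and (8) follows.

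If $v_t$ is constant, then $\alpha_t$ is not. Take $\alpha_j=\alpha_*+j\eta/k$ with $0<\eta<|\alpha_*|/2$. The $2k$ numbers $\pm\alpha_j$ are bounded and $\eta/k$-separated. By Lagrange interpolation, one of the derivatives at $0$ of order less than $2k$ of $\sum_jz_j\sinh(\alpha_jw)$ has modulus at least $(c/k)^{2k}$. Cauchy's estimate gives $\max_{|w|=1}|S|\ge k^{-Ck}$, and (8) follows again.

Since $|M_n|/n!\le k(C/\sqrt n)^n$, the terms of $S$ with $n>k^7$ contribute at most $\exp(-k^7)$ on $|w|\le2k^3$. By (8), some odd $n\le k^7$ has $|M_n|\ge\exp(-k^8)$. For this $n$,

$$
|T^{(n)}(0)|/n!\ge\exp(-2k^8).
$$

*From the moment to a value of $T$.* Let $q=k^9$, and let $P$ be the Taylor polynomial of $T$ at $0$ of degree $q-1$. By (7), on $[0,2/q]$ and for large $k$,

$$
|T-P|\le k(Cq)^{q/2}(2/q)^q\le q^{-q/3}.
$$

Every coefficient of a polynomial of degree less than $q$ is at most $C^q$ times its maximum modulus on $[1,2]$. Applying this to $P(\cdot/q)$ gives

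$$
\max_{[1/q,\,2/q]}|P|\ge C^{-q}q^{-k^7}\exp(-2k^8)\ge\mathrm e^{-Cq}.
$$

This is much larger than $q^{-q/3}$. Hence $|T|\ge\frac12\mathrm e^{-Ck^9}$ somewhere on $[k^{-9},2k^{-9}]$. A chain of $O(\log k)$ discs inside the sector joins $s=1$ to that point, so (P) applies. This proves (6), and with it Proposition 4. ∎
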